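\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mmax}{m_{\max}}
\allowdisplaybreaks

\title{A Necessary and Sufficient Condition\\ for Zero Queueing with Multi-Server Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-server job occupies several servers at once. Wang, Xie and Harchol-Balter gave a sufficient condition under which the probability that such a job queues vanishes in a large first-come-first-served system. Their bound and its later refinement assume exponential service times, and they apply only if every job needs fewer servers than are idle on average.

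We give an explicit condition that is necessary and sufficient. Arrivals are Poisson, and the load, the server needs and the number of classes may scale arbitrarily. We assume that the service times of all classes share a time scale. If jobs may need the whole system, we also assume a regularity condition that implies finite variance. If needs stay below a fixed fraction, less than one, of the system, a common integrable bound on the tails suffices, and the criterion depends on service times only through their means. We also find the exact order of the queueing probability in several regimes dominated by rare large jobs, and its exact exponential rate throughout the previously known zero-queueing regime.
\end{abstract}

\section{Introduction}

How much spare capacity does a large system need so that almost no job waits? For the M/M/$n$ queue with load $\rho$ bounded away from zero, the queueing probability $P_Q$ vanishes exactly when the \emph{slack} $\delta=n(1-\rho)$ grows faster than $\sqrt n$ \cite{HaW}. This property is called \emph{zero queueing}.

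In a computing cluster, one job may hold many servers. Wang, Xie and Harchol-Balter \cite{WXH} studied $K$ classes of jobs under First-Come-First-Served (FCFS), where a class $i$ job holds $m_i$ servers for an exponential time. With $\mmax=\max_i m_i$, their main theorem states that if $\mmax<\delta$, then
\begin{equation}\label{eq:old}
P_Q\le\frac1{1-\rho}\left(3K\sqrt{\frac{\mmax}{n}}+\frac{\mmax}{n}\right).
\end{equation}
Hong and Wang \cite{HW} later obtained much faster decay, again for exponential service times and $\mmax<\delta$.

One class of very large jobs, however rare, puts a system outside the reach of both results. Yet such jobs matter: a large job at the head of the queue stops all admissions while servers drain, and it leaves a backlog behind. We therefore ask:
\begin{quote}
\emph{If jobs may need any number of servers, exactly which workloads have zero queueing?}
\end{quote}

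\subsection*{Our results}

\subsubsection*{The criterion}
Let $\rho_i$ be the load of class $i$. Theorem~\ref{thm:iff} shows that zero queueing holds if and only if
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1{1-\rho}\sum_{i=1}^K\rho_iL_i\min\left\{1,\frac{m_i}{\delta}\right\}\longrightarrow0 .
\end{equation}
Here $L_i\ge1$ is an explicit \emph{drain time}, defined in \eqref{eq:L}, which measures how long it takes to free $m_i$ servers.

The theorem needs Assumption~\ref{ass}, which asks for a common time scale and one of two tail conditions. It covers the model of \cite{WXH} with no restriction on the needs or on the load $\rho<1$. It also covers any fixed finite family of service laws with finite means when $\mmax\le(1-\eta)n$ for a constant $\eta>0$. In that case the $L_i$ are bounded and can be dropped.

\subsubsection*{The size of the queueing probability}
Under the same assumption, Theorem~\ref{thm:bounds} gives non-asymptotic upper and lower bounds whose constants do not depend on $K$. For example, suppose that $1-\rho=n^{-0.2}$ and that jobs need one server, except for a class with need of order $n^{0.9}$ and load $n^{-0.3}$. Earlier bounds do not apply, and we obtain $P_Q=\Theta(n^{-0.1})$. For power-law needs with tail index $\nu\in(1,2)$, the critical slack is $n^{1/\nu}$ in place of $\sqrt n$ (Corollary~\ref{cor:power}).

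Theorem~\ref{thm:small} needs only finite mean service times. It replaces $3K$ in \eqref{eq:old} by $1/2$. Whenever the right side of \eqref{eq:old} vanishes, it also determines $\log P_Q$ up to a factor $1+o(1)$.

\subsection*{Technical challenges and our approach}
When $\mmax<\delta$, one can write off $\mmax$ servers as lost to blocking. For larger needs we must bound the actual loss, which depends on the unknown ages and classes of the jobs in service. We use the capacity constraint itself to show that most earlier jobs started long ago.

For necessity, comparison with an infinite-server system is too weak. In that system a job with need $m_i\gg\delta$ causes overload only during its own service. We show that under FCFS it causes queueing for an expected time of order at least $m_iL_i/\delta$. The proof bounds the total delay from below by conservation of work, and bounds each individual delay from above by an explicit schedule. Together these force many jobs to wait.

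\section{Related Works}

\subsubsection*{Multi-server job models}
The closest works are \cite{WXH} and \cite{HW}. For $1-\rho=\Theta(n^{-\alpha})$ and $\mmax=\Theta(n^\gamma)$, the former proves zero queueing when $2\alpha+\gamma<1$ and observes that this is tight for a single class. The latter shows that $P_Q$ then decays faster than any polynomial, and finds the order of the mean waiting time in heavier traffic. Our Lemma~\ref{lem:balance} is a sample-path form of the work balance used in \cite{WXH}, with a free threshold and a separate term for blocking.

Baccelli et al.\ \cite{BOAM} prove that the FCFS dynamics are monotone and construct the steady state by the method of Loynes \cite{Lo}. We use both ideas and prove the version we need. Mean response time near the stability boundary is studied in \cite{RESET,GA}. In particular, Grosof and Ayhan \cite{GA} treat exponential jobs that need $1$ or $n$ servers, and their stability threshold contains the $\log n$ cost of draining that reappears in our $L_i$. Anselmi and Doncel \cite{AD} obtain zero queueing with general service times under a different policy, which partitions the servers among classes.

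\subsubsection*{Queueing probability in other models}
For jobs that need one server, bounds on the delay probability with general service times appear in \cite{Go,LG}. Many-server queues with heavy-tailed batch arrivals and reneging are studied in \cite{JPPX}. Members of a batch start separately, so they do not force servers to idle. The split of our upper bound into a large-job term and an exponential term follows the pattern of the Fuk--Nagaev inequalities \cite{FN}.

\section{Model}

There are $n$ servers and $K$ classes. Class $i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and need $m_i\in\{1,\dots,n\}$ servers. Their service times are positive and i.i.d., with tail $\bar F_i$ and finite mean $1/\mu_i$. All these inputs are independent, and all parameters may depend on $n$. Put
\[
\lambda=\sum_i\lambda_i,\qquad a_i=\frac{\lambda_i}{\mu_i},\qquad \rho_i=\frac{a_im_i}{n},\qquad\rho=\sum_i\rho_i,\qquad\delta=n(1-\rho).
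\]
We always assume $\rho<1$.

\subsubsection*{Schedules and steady state}
Number the jobs in arrival order. Job $j$ has arrival time $t_j$, need $M_j$ and service time $S_j$. In one proof, $z(t)$ servers will be unavailable at time $t$, where $z$ is nonincreasing, right-continuous and eventually zero. Elsewhere $z\equiv0$. Start times $(\sigma_j)$ are \emph{feasible} if, for every $j$,
\begin{equation}\label{eq:feas}
\sigma_j\ge\max\{t_j,\sigma_{j-1}\},\qquad z(\sigma_j)+M_j+\sum_{l<j}M_l\ind{\sigma_l+S_l>\sigma_j}\le n .
\end{equation}
The FCFS start times $\tau_j$ are chosen successively, each as small as \eqref{eq:feas} permits.

\begin{lemma}[Monotonicity]\label{lem:mono}
Every feasible schedule has $\sigma_j\ge\tau_j$ for all $j$. In particular, deleting jobs does not increase the FCFS start time of any remaining job.
\end{lemma}
\begin{proof}
If $\tau_l\le\sigma_l$ for all $l<j$, then $\sigma_j$ is a permitted value for $\tau_j$. The first claim follows by induction. For the second, a feasible schedule stays feasible when jobs are deleted.
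\end{proof}

Extend the arrivals to the whole time axis and start the system empty at time $-u$. By Lemma~\ref{lem:mono}, the total need of the jobs present at time $t$ increases with $u$ to a limit $X^*(t)\le\infty$. Write $X=X^*(0)$. The queue is nonempty exactly when the total need present exceeds $n$. The steady-state queueing probability is therefore
\[
P_Q=\Pr(X+M>n),
\]
where $M$ is the need of a typical arrival and is independent of $X$.

The system is \emph{stable} if $X<\infty$ almost surely. Note that $P_Q<1$ implies stability. Indeed, the sequence $(X^*(-k))_{k\ge0}$ is stationary and ergodic, so almost surely $X^*(-k)\le n$ for some $k$, and finitely many jobs arrive in $[-k,0]$.

If every job started on arrival, the total need present would be $Y=\sum_im_iN_i$, with independent $N_i\sim\mathrm{Poisson}(a_i)$. Thus $X\ge Y$ and $\E Y=n\rho$.

\subsubsection*{Service times}
\begin{assumption}\label{ass}
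There is a constant $\kappa\ge3$ such that $\bar F_i(2)\ge1/\kappa$ and $1/\mu_i\le\kappa$ for all $i$. In addition, one of the following holds.
\begin{itemize}
\item[(A)] The service time $S$ of each class satisfies $\E[S^2\ind{S>t}]\le\kappa t^2\,\Pr(S>t)$ for all $t\ge2$.
\item[(B)] There are $\eta>0$ and a nonincreasing integrable function $\bar F$ such that $\mmax\le(1-\eta)n$ and $\bar F_i\le\bar F$ for all $i$.
\end{itemize}
\end{assumption}

The number $2$ only fixes the unit of time, which does not affect $P_Q$. In a suitable unit, any fixed finite family of laws with finite means satisfies the first sentence. Condition (A) holds for exponential laws with rates in a fixed compact subset of $(0,\infty)$. It also holds for fixed bounded, phase-type, Weibull and lognormal laws, and for Pareto laws of index above $2$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$, and also on $\eta$ and $\bar F$ in case (B). We often use the consequence $a_i/\kappa\le\lambda_i\le\kappa a_i$ of Assumption~\ref{ass}.

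\subsubsection*{Drain times}
A class $i$ job is blocked when at least $n_i=n-m_i+1$ servers are busy. Define
\begin{equation}\label{eq:L}
\psi_i(t)=\sum_{i'}\lambda_{i'}\min\Big\{1,\frac{m_{i'}}{n_i}\Big\}\int_t^\infty\bar F_{i'}(s)\,ds,\qquad L_i=\min\{t\ge1:\psi_i(t)\le2\}.
\end{equation}
In the infinite-server system, $\psi_i(t)$ is the mean weighted number of jobs left $t$ time units after arrivals stop. Since $\psi_i(0)\le n\rho/n_i$, we have $L_i=1$ if $m_i\le\max\{\delta,n/2\}$. Under (B) we have $\psi_i(t)\le(\kappa/\eta)\int_t^\infty\bar F$, so $L_i\le C$.

Finally, for $x>0$ let
\[
v(x)=\sum_{m_i\le x}a_im_i^2,\qquad b(x)=\sum_{m_i>x}a_im_i,\qquad w(x)=\sum_{m_i>x}a_im_iL_i .
\]
The quantity in \eqref{eq:Lambda} is then $\Lambda=v(\delta)/\delta^2+w(\delta)/\delta$.

\section{Main Results}

\begin{theorem}[\textbf{Criterion for Zero Queueing}]\label{thm:iff}
Consider a sequence of FCFS systems with $n\to\infty$ that satisfies Assumption~\ref{ass} with fixed $\kappa$, and with fixed $\eta$ and $\bar F$ in case (B). Then $P_Q\to0$ if and only if $\Lambda\to0$. When this holds, the systems are stable for all large $n$.
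\end{theorem}

\begin{theorem}[\textbf{Upper and Lower Bounds}]\label{thm:bounds}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(a)] $P_Q\le C(\Lambda+1/n)$. If $\rho\ge1/2$, then $P_Q\le C\Lambda$.
\item[(b)] If $\rho\ge1/2$ and $0<x\le\delta/4$, then
\[
P_Q\le\frac{C}{1-\rho}\sum_{m_i>x}\rho_iL_i+C\exp\left(-c\min\Big\{\frac\delta x,\frac{\delta^2}{v(x)}\Big\}\right).
\]
\item[(c)] $P_Q\ge c\min\{1,\Lambda^*\}$, where $\displaystyle\Lambda^*=\frac1{1-\rho}\sum_{i:\,m_i>2\delta\text{ or }L_i>1}\rho_iL_i$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Small Server Needs}]\label{thm:small}
Let $v=\sum_ia_im_i^2$ and $I=\sup_{\theta\ge0}\{\theta n-\sum_ia_i(e^{\theta m_i}-1)\}$. For arbitrary service laws with finite means,
\[
P_Q\le\frac1{1-\rho}\left(\frac12\sqrt{\frac\mmax n}+\frac\mmax n\right)\qquad\text{and}\qquad P_Q\le e^{-(1-2\mmax/\delta)I}.
\]
If $\mmax=o(\delta)$ and $v=o(\delta^2)$, then $I\to\infty$ and $P_Q=e^{-(1+o(1))I}$.
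\end{theorem}

Since $v\le n\mmax$, the last statement applies whenever the right side of \eqref{eq:old} vanishes. We now specialize Theorems~\ref{thm:iff} and \ref{thm:bounds} to three families of workloads.

\begin{corollary}[Polynomial scaling]
Fix $K$ service laws with finite means. Let $1-\rho=\Theta(n^{-\alpha})$, $\rho_i=\Theta(n^{-\beta_i})$ and $m_i=\Theta(n^{\gamma_i})$ with $\gamma_i<1$. Zero queueing holds if and only if
\[
\beta_i>\min\{\alpha,\ 2\alpha+\gamma_i-1\}\quad\text{for every }i.
\]
Suppose that this holds, that no $\gamma_i$ equals $1-\alpha$, and that some $\gamma_i$ exceeds $1-\alpha$. Then $P_Q=\Theta(n^{\alpha-\beta^*})$, where $\beta^*=\min\{\beta_i:\gamma_i>1-\alpha\}$.
\end{corollary}
\begin{proof}
Condition (B) holds, and the $i$th term of $\Lambda$ has order $n^{\alpha-\beta_i}\min\{1,n^{\alpha+\gamma_i-1}\}$. For the second claim use Theorem~\ref{thm:bounds}(b) and (c), with $x$ the largest need among classes with $\gamma_i<1-\alpha$. Both $\delta/x$ and $\delta^2/v(x)$ grow polynomially, so the exponential term is negligible.
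\end{proof}

\begin{corollary}[Power-law needs]\label{cor:power}
Fix $\nu\in(1,2)$ and a service law with finite mean, common to all jobs. Let $\Pr(M=m)$ be proportional to $m^{-1-\nu}$ on $1\le m\le n/2$, and let $\rho\ge7/8$. Then $P_Q=\Theta(\min\{1,n\delta^{-\nu}\})$.
\end{corollary}
\begin{proof}
Condition (B) holds. For $1\le\delta\le n/8$, we have $v(\delta)=\Theta(n\delta^{2-\nu})$, and both $b(\delta)$ and $b(2\delta)$ are $\Theta(n\delta^{1-\nu})$. For $\delta<1$, we have $\Lambda^*\ge b(2)=\Theta(n)$. Apply Theorem~\ref{thm:bounds}(a) and (c).
\end{proof}

\begin{corollary}[Jobs that need the whole system]
Let $K=2$, $m_1=1$, $m_2=n$ and $\rho_1\ge1/2$, with a fixed common service law satisfying (A). Zero queueing holds if and only if $\sqrt n(1-\rho)\to\infty$ and $\rho_2L_2=o(1-\rho)$. Here $L_2$ is $\Theta(1)$ for a bounded law, $\Theta(\log n)$ for an exponential law, and $\Theta(n^{1/(\nu-1)})$ for a Pareto law of index $\nu>2$.
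\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:iff}, noting that $\psi_2(t)=\lambda\int_t^\infty\bar F_1$ and $\lambda=\Theta(n)$.
\end{proof}

\section{Proofs for the Upper Bounds}

\subsection{Our approach}
In this section the system starts empty at time $0$. Let $X(t)$ be the total need present and $B(t)$ the number of busy servers. Let $Y(t)\le X(t)$ be the total need present if all jobs start on arrival. Then $\Pr(X(t)>s)\to\Pr(X>s)$ for each $s$, and $Y(t)$ is stochastically smaller than $Y$. Since a job is in service for at most its service time, every $f\ge0$ satisfies
\begin{equation}\label{eq:little}
\frac1t\int_0^t\E\sum_{j\text{ in service at }s}f(M_j)\,ds\le\sum_ia_if(m_i).
\end{equation}

Let $H_x(t)$ be the need of the job at the head of the queue if there is such a job and its need exceeds $x$. Otherwise let $H_x(t)=0$. The capacity lost to blocking by these jobs is at most
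\[
\omega(x)=\limsup_{t\to\infty}\frac1t\int_0^t\E H_x(s)\,ds .
\]
Lemma~\ref{lem:balance} bounds the tail of $X$ in terms of $Y$ and $\omega(x)$, and Lemma~\ref{lem:waste} bounds $\omega(x)$. We derive the theorems first and prove Lemma~\ref{lem:waste} afterwards.

\subsection{Proofs}

\begin{lemma}[Work balance]\label{lem:balance}
For arbitrary service laws with finite means and all $x,y>0$,
\[
y\,\Pr(X>n-x)\le\E(Y-n+x+y)^++\omega(x).
\]
\end{lemma}
\begin{proof}
We claim that, at every time $t$,
\[
y\ind{X(t)>n-x}\le(Y(t)-n+x+y)^++B(t)-Y(t)+H_x(t).
\]
If $X(t)\le n-x$, the queue is empty, so $B(t)=X(t)\ge Y(t)$ and the right side is nonnegative. If $X(t)>n-x$, then either $B(t)=X(t)$ or the head of the queue does not fit. In both cases $B(t)+H_x(t)>n-x$, so the right side is at least $y$.

Delaying a job cannot increase the service it has received, so $\int_0^tB\le\int_0^tY$. Average the claim over $[0,t]$, take expectations, and let $t\to\infty$.
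\end{proof}

\begin{lemma}[Cost of blocking]\label{lem:waste}
Under Assumption~\ref{ass}, if $\rho\ge1/2$, then for every $x>0$,
\[
\omega(x)\le Cw(x)+C\min\{v(x)/n,\ ne^{-cn/x}\}.
\]
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:bounds}(a) and (b)}
Suppose first that $\rho\ge1/2$, and let $0<x\le\delta/4$. Put $\xi=\sum_{m_i\le x}m_i(N_i-a_i)$, which has mean zero and variance $v(x)$. Since $Y-n\rho\le\xi+\sum_{m_i>x}m_iN_i$, Lemma~\ref{lem:balance} with $y=\delta/4$ gives
\begin{equation}\label{eq:main}
\Pr(X>n-x)\le\frac4\delta\Big(\E(\xi-\delta/2)^++b(x)+\omega(x)\Big).
\end{equation}
Also $P_Q\le\Pr(X>n-x)+\Pr(M>x)$. Weighting classes by their needs can only increase the share of those with $m_i>x$, so
\[
\Pr(M>x)\le\kappa^2\,\frac{\sum_{m_i>x}a_i}{\sum_ia_i}\le\kappa^2\,\frac{b(x)}{n\rho}\le\frac{Cb(x)}\delta .
\]

Take $x=\delta/4$. The inequality $(s-\delta/2)^+\le s^2/(2\delta)$ and Lemma~\ref{lem:waste} give
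\begin{equation}\label{eq:quarter}
\Pr(X>n-\delta/4)+\Pr(M>\delta/4)\le C\left(\frac{v(\delta/4)}{\delta^2}+\frac{w(\delta/4)}\delta\right)\le C\Lambda .
\end{equation}
This proves (a) for $\rho\ge1/2$.

For (b), let $J=\min\{\delta/x,\delta^2/v(x)\}$. We may assume $J\ge1$. Take $\theta=\min\{1/x,\delta/(4v(x))\}$, so that $\theta\delta\ge J/4$. We have $\log\E e^{\theta\xi}\le\theta^2v(x)\le\theta\delta/4$. Using $s^+\le e^{\theta s-1}/\theta$, we get
\[
\frac1\delta\,\E(\xi-\delta/2)^+\le\frac{e^{-\theta\delta/4}}{\theta\delta}\le4e^{-J/16}.
\]
Moreover $(n/\delta)e^{-cn/x}\le(n/x)e^{-cn/x}\le Ce^{-cJ/2}$. Now (b) follows from \eqref{eq:main} and Lemma~\ref{lem:waste}.

It remains to prove (a) for $\rho<1/2$. Add a class with need $1$ and service time $3$, at the rate that brings the load to $1/2$. Assumption~\ref{ass} still holds, after enlarging $\bar F$ on $[0,3)$. The slack falls by at most a factor $2$. Each $\psi_i$ is unchanged on $[3,\infty)$, so $L_i$ grows by at most a factor $3$. The new class has drain time $1$. Hence the new value of $\Lambda$ is at most $12\Lambda+2/n$. By Lemma~\ref{lem:mono} and \eqref{eq:quarter}, the original system satisfies
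\[
\Pr(X>7n/8)\le C(\Lambda+1/n).
\]
A nonempty system has a job in service, so \eqref{eq:little} gives $\Pr(X>0)\le\sum_ia_i\le\kappa\lambda$. Therefore
\[
P_Q\le\Pr(X>7n/8)+\Pr(M>n/8)\Pr(X>0)\le\Pr(X>7n/8)+\kappa\sum_{m_i>n/8}\lambda_i .
\]
The last sum is at most $C\Lambda$, which completes the proof. \qed

\subsubsection*{Proof of Theorem~\ref{thm:small}}
Take $x=\mmax$ in Lemma~\ref{lem:balance}. Then $\omega(x)=0$ and $P_Q\le\Pr(X>n-x)$.

The first bound is trivial if $\mmax\ge\delta$. Otherwise, $y=\delta-\mmax$ gives $(\delta-\mmax)P_Q\le\E(Y-\E Y)^+\le\sqrt v/2$. Hence $\delta P_Q\le\sqrt{n\mmax}/2+\mmax$.

Next, $y=1/\theta$ gives $P_Q\le\E e^{\theta(Y-n+\mmax)}$ for every $\theta>0$. Let $\theta(s)$ solve $\sum_ia_im_i(e^{\theta m_i}-1)=s$. This function is concave with $\theta(0)=0$. The supremum defining $I$ is attained at $\theta(\delta)$, and $I=\int_0^\delta\theta(s)\,ds\ge\delta\theta(\delta)/2$. Choosing $\theta=\theta(\delta)$ proves the second bound.

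Now suppose $\mmax=o(\delta)$ and $v=o(\delta^2)$. For each fixed $A>0$, the choice $\theta=A/\delta$ gives $I\ge A-o(1)$, so $I\to\infty$. Fix $\epsilon\in(0,1)$ and exponentially tilt the law of $Y$ with parameter $\theta'=\theta((1+\epsilon)\delta)\le4I/\delta$. The tilted mean is $n+\epsilon\delta$. The tilted variance is $\sum_ia_im_i^2e^{\theta'm_i}\le v+2\mmax\delta=o(\delta^2)$. Thus $n<Y<n+2\epsilon\delta$ eventually has tilted probability at least $1/2$, and
\[
P_Q\ge\Pr(Y>n)\ge\tfrac12e^{-\theta'(n+2\epsilon\delta)}\,\E e^{\theta'Y}\ge\tfrac12e^{-(1+8\epsilon)I}.
\]
Since $\epsilon$ is arbitrary, the proof is complete. \qed

\subsubsection*{Proof of Lemma~\ref{lem:waste} under (A)}
Job $j$ reaches the head of the queue at time $h_j=\max\{t_j,\tau_{j-1}\}$. Condition on all arrival times and on job $j$ having class $i$. We show that $\E(\tau_j-h_j)\le CL_i$. Summing $M_j(\tau_j-h_j)$ over arrivals with $M_j>x$ then gives $\omega(x)\le Cw(x)$.

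Read the earlier jobs in the order $j-1,j-2,\dots$, and continue past the first job with independent fictitious jobs. Cut this i.i.d.\ sequence into batches numbered $0,1,\dots$. A batch closes as soon as its jobs with service time above $1$ have total need above $n$. That total is at most $2n$, and
\[
\E[M_l\ind{S_l>1}]\ge\frac{n\rho}{\kappa^2\lambda}\ge\frac n{2\kappa^2\lambda}.
\]
By Wald's identity, a batch has mean length at most $4\kappa^2\lambda$.

In a batch of real jobs, the earliest and latest start times differ by more than $1$. Otherwise all its jobs with service time above $1$ would be in service together. Hence a real job in batch $k$ starts no later than $h_j-k$. If $\tau_j-h_j>t$, then earlier jobs hold at least $n_i$ servers at time $h_j+t$, and so
\[
\sum_{k\ge0}\ \sum_{l\in\text{batch }k}\min\{1,M_l/n_i\}\ind{S_l>t+k}\ge1 .
\]
Markov's inequality and Wald's identity give, for $t\ge1$,
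\[
\Pr(\tau_j-h_j>t)\le4\kappa^2\sum_{i'}\lambda_{i'}\min\{1,m_{i'}/n_i\}\sum_{k\ge0}\bar F_{i'}(t+k)\le4\kappa^2\psi_i(t-1).
\]
For $L\ge1$, condition (A) gives
\[
\int_{2L}^\infty\!\!\int_t^\infty\bar F_{i'}(s)\,ds\,dt\le2\kappa L^2\bar F_{i'}(2L)\le2\kappa L\int_L^\infty\bar F_{i'}(s)\,ds .
\]
Therefore $\int_{2L_i}^\infty\psi_i\le2\kappa L_i\psi_i(L_i)\le4\kappa L_i$, and $\E(\tau_j-h_j)\le1+2L_i+16\kappa^3L_i$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:waste} under (B)}
Choose an integer $k_0\ge1$ with $2\kappa\sum_{k\ge k_0}\bar F(k)\le\eta/3$. Let $O(t)$ be the number of servers held at time $t$ by jobs that started by time $t-k_0$. If the current head of the queue has been at the head for longer than $k_0$, then $O(t)=B(t)>\eta n$. Hence
\begin{equation}\label{eq:oldjobs}
\omega(x)\le k_0\kappa\,b(x)+n\limsup_{t\to\infty}\frac1t\int_0^t\Pr(O(s)>\eta n)\,ds .
\end{equation}

Fix $t$. The sums below run over jobs with $M_j\le x$ and $\tau_j\le t-k_0$. Let $\mathcal F_j$ be generated by all arrival times and classes together with $S_1,\dots,S_j$. Then $\tau_j$ is $\mathcal F_{j-1}$-measurable. Define
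\[
I_j=\ind{S_j>t-\tau_j},\qquad J_j=\ind{S_j>1},\qquad\pi_j=\Pr(I_j=1\mid J_j=1,\mathcal F_{j-1}),
\]
and let $Z(t)=\sum_jM_j(I_j-2\pi_jJ_j)$.

We have $\pi_j\le\kappa\bar F(\lfloor t-\tau_j\rfloor)$. The jobs with $J_j=1$ and $\lfloor t-\tau_j\rfloor=k$ are all in service at time $t-k$, so their total need is at most $n$. Thus $2\sum_jM_j\pi_jJ_j\le\eta n/3$. Consequently, $O(t)>\eta n$ implies that either $Z(t)>\eta n/3$ or jobs with need above $x$ hold more than $\eta n/3$ servers. By \eqref{eq:little}, the second event has time-average probability at most $3b(x)/(\eta n)$.

We bound the first event in two ways. The terms $M_j(I_j-\pi_jJ_j)$ are martingale differences with conditional variance at most $M_j^2\,\E[I_j\mid\mathcal F_{j-1}]$, and their sum is at least $Z(t)$. Chebyshev's inequality and \eqref{eq:little} bound the time average of $\Pr(Z(t)>\eta n/3)$ by $9v(x)/(\eta n)^2$.

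Alternatively, $(1+\pi(e^s-1))e^{-2\pi s}\le1$ for $s,\pi\in[0,1]$. Successive conditioning gives $\E e^{Z(t)/x}\le1$, so $\Pr(Z(t)>\eta n/3)\le e^{-\eta n/(3x)}$. Substituting these bounds in \eqref{eq:oldjobs} and using $b(x)\le w(x)$ completes the proof. \qed

\section{Proofs for the Lower Bound and the Criterion}

\subsection{Our approach}
Let $p=\Pr(X>n)\le P_Q$, and define
\[
\Phi(x)=\frac{v(x)}{x^2}+\frac{b(x)}x=\sum_ia_i\min\Big\{\frac{m_i^2}{x^2},\frac{m_i}x\Big\}.
\]
This function is continuous and decreases to zero. Call $x$ \emph{admissible} if $x\ge\delta$ and $\Phi(x)\le1/4$. For such $x$, call a job \emph{small} if its need is at most $x$. The infinite-server occupancy of the small jobs has mean and variance
\begin{equation}\label{eq:small}
R_0:=n\rho-b(x)\ge n-5x/4,\qquad v(x)\le x^2/4 .
\end{equation}
The next two lemmas treat the two causes of queueing: fluctuations among many jobs, and single large jobs.

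\begin{lemma}[Fluctuations]\label{lem:fluct}
There is an increasing function $f:(0,\infty)\to(0,1)$, independent of the system, such that $p\ge f(v(2x)/x^2)$ for every admissible $x$ with $v(2x)>0$.
\end{lemma}

\begin{lemma}[Large jobs]\label{lem:large}
Let $x$ be admissible, and let $\mathcal I(x)=\{i:m_i>2x\}\cup\{i:m_i>x,\ L_i>1\}$. Under Assumption~\ref{ass},
\[
p\ge c\min\Big\{1,\ \frac1x\sum_{i\in\mathcal I(x)}a_im_iL_i\Big\}.
\]
\end{lemma}

\subsection{Proofs}

\subsubsection*{Proof of Theorem~\ref{thm:bounds}(c) and Theorem~\ref{thm:iff}}
If $\Phi(\delta)>1/4$, choose $x>\delta$ with $\Phi(x)=1/4$. Since $\Phi(x)\le v(2x)/x^2+b(2x)/x$, one of these two terms is at least $1/8$. Lemma~\ref{lem:fluct} or Lemma~\ref{lem:large} then gives $p\ge c$.

If $\Phi(\delta)\le1/4$, then $x=\delta$ is admissible. Because $L_i>1$ implies $m_i>\delta$, Lemma~\ref{lem:large} gives $p\ge c\min\{1,\Lambda^*\}$. This proves Theorem~\ref{thm:bounds}(c).

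Now suppose $P_Q\to0$. By the above, $\delta$ is eventually admissible and $\Lambda^*\to0$. By Lemma~\ref{lem:fluct}, $v(2\delta)/\delta^2\to0$. Hence $\Lambda\le\Lambda^*+v(2\delta)/\delta^2\to0$. Conversely, $\Lambda\to0$ implies $P_Q\to0$ by Theorem~\ref{thm:bounds}(a), and $P_Q<1$ implies stability. \qed

\subsubsection*{Proof of Lemma~\ref{lem:fluct}}
Let $u=v(2x)/x^2$, so that $u\le2\Phi(x)\le1/2$. Put $\xi=x^{-1}\sum_{m_i\le2x}m_i(N_i-a_i)$. By \eqref{eq:small}, $\xi>2$ implies $Y>n$. For every $\theta>0$,
\[
\theta^2u/2\le\log\E e^{\theta\xi}\le\theta^2ue^{2\theta}/2 .
\]
With $\theta=6/u$, we get $\E e^{\theta\xi}\ge e^{3\theta}\ge2e^{2\theta}$. The Paley--Zygmund inequality gives
\[
p\ge\Pr\Big(e^{\theta\xi}>\tfrac12\E e^{\theta\xi}\Big)\ge\frac1{4\,\E e^{2\theta\xi}}\ge\frac14\exp\Big(-\frac{72}ue^{24/u}\Big).
\]
Take $f(u)$ to be the last expression. \qed

\subsubsection*{Proof of Lemma~\ref{lem:large}}
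Consider the steady-state system fed by the small jobs and by one extra class $i$ job that arrives at time $0$. Let $q_i(t)$ be the probability that its queue is nonempty at time $t$. We use the following lemma, proved below.

\begin{lemma}[One large job]\label{lem:one}
Under the hypotheses of Lemma~\ref{lem:large}, for each $i\in\mathcal I(x)$ there is $T_i\ge cm_iL_i/x$ such that $\int_0^{T_i}q_i(t)\,dt\ge cT_i$.
\end{lemma}

Let $\beta=\min\{1,\sum_{i\in\mathcal I(x)}\lambda_iT_i\}$. Consider the jobs of each class $i\in\mathcal I(x)$ that arrive in $[-T_i,0]$. Mark them independently with a common probability, chosen so that the number of marked jobs is Poisson with mean $\beta$. With probability $\beta e^{-\beta}\ge\beta/e$ there is exactly one. Given its class $i$, its arrival time is uniform on $[-T_i,0]$ and independent of the small jobs.

Delete all jobs except this one and the small jobs. By Lemmas~\ref{lem:mono} and \ref{lem:one}, the original queue is nonempty at time $0$ with conditional probability at least $c$. Thus $p\ge c\beta/e$, and the claim follows from $\lambda_i\ge a_i/\kappa$. \qed

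\subsubsection*{Proof of Lemma~\ref{lem:one}}
Write $m=m_i$, $L=L_i$, $q=q_i$ and $T=T_i$. For an integer $k\ge0$ and a real $u\ge0$, define the following sums over small jobs:
\[
Y_k^-(u)=\sum_{t_j<k}M_j\ind{t_j+S_j>k+u},\qquad Y_k^+(u)=\sum_{k\le t_j\le k+u}M_j\ind{t_j+S_j>k+u}.
\]
Their means are $r(u)$ and $R_0-r(u)$, where $r(u)=\sum_{m_{i'}\le x}\lambda_{i'}m_{i'}\int_u^\infty\bar F_{i'}$. Each has variance at most $v(x)$. We will choose a small constant $\epsilon$ first, and then large constants $C_1$ and $C_2$.

\paragraph{Step 1: Direct blocking.}
Suppose $L>1$, so that $\psi_i(L)=2$. On the event $\mathcal A=\{Y_0^-(L)>n-m\}$, the extra job starts after time $L$.

Let $N$ be the sum of $\min\{1,M_j/n_i\}$ over the jobs counted in $Y_0^-(L)$. Classes with need above $x$ contribute at most $b(x)/x\le1/4$ to $\psi_i(L)$, so $\E N\ge7/4$. Also $\operatorname{Var}N\le\E N$. Cantelli's inequality gives
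\begin{equation}\label{eq:block}
\Pr(\mathcal A)\ge\Pr(N>1)\ge\frac{(\E N-1)^2}{\E N+(\E N-1)^2}\ge\frac15 .
\end{equation}

We can now settle the case $m\le C_1x$ with $T=L$. If $L>1$, then $q\ge1/5$ on $[0,L]$. If $L=1$, then $m>2x$. For $t\le1$, the queue is nonempty if the extra job has service time above $1$ and $Y_0^-(t)+Y_0^+(t)\ge n-2x$. By \eqref{eq:small} and Chebyshev's inequality, $q(t)\ge1/(2\kappa)$.

From now on assume $m>C_1x$. For large $C_1$ we have $R_0\ge n/2$. With $g=1/(2\kappa^2)$, Assumption~\ref{ass} then gives
\begin{equation}\label{eq:slope}
r(u)-r(u+d)\ge gnd\qquad\text{for }0\le u\le u+d\le2 .
\end{equation}

\paragraph{Step 2: An auxiliary system falls behind.}
Define
\[
(\hat m,\ell)=\begin{cases}(gm/2,\ 1)&\text{if }L\le C_2,\\(n,\ L)&\text{if }L>C_2.\end{cases}
\]
The \emph{auxiliary system} serves, under FCFS, the small jobs that arrive after time $0$, with
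\[
z(t)=Y_0^-(t)+\hat m\ind{t<\ell}.
\]
Let $\mathcal A'=\mathcal A$ if $L>C_2$. Otherwise let $\mathcal A'$ be the event that the extra job has service time above $1$.

Start the system containing the extra job early enough to include the finitely many jobs counted in $Y_0^-(0)$. On $\mathcal A'$, its start times for jobs arriving after time $0$ satisfy \eqref{eq:feas} with this $z$. Indeed, jobs that arrived before time $0$ account for $Y_0^-$. Before time $\ell$, a later job either cannot start at all (if $L>C_2$) or must leave $m\ge\hat m$ servers to the extra job (if $L\le C_2$). By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:aux}
q(t)\ge\Pr(\mathcal A'\text{ holds and the auxiliary queue is nonempty at }t).
\end{equation}

For the rest of the proof, $\tau_j$ and $W_j=\tau_j-t_j$ refer to the auxiliary system, and $B(t)$ is the number of servers held by its jobs. Its \emph{work deficit} is
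\begin{equation}\label{eq:D}
D(t)=\int_0^t(Y_0^+(s)-B(s))\,ds=\sum_{t_j>0}M_j\Big(\min\{S_j,(t-t_j)^+\}-\min\{S_j,(t-\tau_j)^+\}\Big).
\end{equation}
The $j$th summand is nonnegative, and it integrates over $t\ge0$ to $M_jS_jW_j$.

Let $\Delta(s)=|Y_0^-(s)-r(s)|+|Y_0^+(s)-R_0+r(s)|$, so that $\E\Delta(s)\le x$. Since $z$ is nonincreasing, \eqref{eq:feas} implies $B(s)\le(n-z(s))^+$. By \eqref{eq:slope}, $\E Y_0^+(s)\ge gn/2$ for $s\ge1/2$. Together with \eqref{eq:small}, these facts give
\[
Y_0^+(s)-B(s)\ge\min\{Y_0^+(s),\ Y_0^+(s)+z(s)-n\}\ge\frac{g\hat m}2\ind{\ell/2\le s<\ell}-2x-\Delta(s).
\]
Set $T=\lfloor\epsilon\hat m\ell/x\rfloor$. For large $C_1$, we have $T\ge2\ell$ and $T\ge cmL/x$. Since $\E\int_0^T(2x+\Delta(s))\,ds\le3\epsilon\hat m\ell$, Markov's inequality shows that, for $\epsilon\le g/240$,
\begin{equation}\label{eq:behind}
\Pr\Big(D(t)\ge g\hat m\ell/8\ \text{ for all }t\in[\ell,T]\Big)\ge\frac9{10}.
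\end{equation}

\paragraph{Step 3: The case $L>C_2$.}
Under (B), take $C_2$ so large that this case does not occur. Under (A), all service times have second moment at most $4+4\kappa$.

Let $V(t)$ be the sum of need times remaining service time over the auxiliary jobs in service. Job $j$ contributes at most $M_jS_j^2/2$ to $\int_0^TV$, so $\int_0^T\E V(t)\,dt\le CnT$. When the auxiliary queue is empty, \eqref{eq:D} gives $D(t)\le V(t)$. By \eqref{eq:block}, \eqref{eq:aux} and \eqref{eq:behind},
\[
\int_0^Tq(t)\,dt\ge\int_L^T\Big(\frac1{10}-\Pr\big(V(t)\ge gnL/8\big)\Big)dt\ge\frac T{20}-\frac{CT}L .
\]
This is at least $T/40$ for large $C_2$.

\paragraph{Step 4: If $L\le C_2$, individual delays are short.}
Now $\ell=1$ and $\hat m=gm/2$. Let
\[
\Gamma_k=\sup_{0\le u\le2}|Y_k^-(u)-r(u)|+\sup_{0\le u\le1}|Y_k^+(u)-R_0+r(u)|.
\]
The process $Y_k^-$ is its initial value minus a departure process. The process $Y_k^+$ is an arrival process minus a departure process. Each of these three need-weighted counting processes has independent increments, with variance at most $\kappa v(x)$ on the relevant interval. Doob's $L^2$ inequality gives $\E\Gamma_k\le Cx$. Hence, for small $\epsilon$,
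\begin{equation}\label{eq:gamma}
\Pr\Big(\sum_{k=0}^{T-1}\Gamma_k\le\hat m\Big)\ge\frac9{10}.
\end{equation}

We claim that, on this event, $W_j\le m/n$ whenever $t_j<T$. Put
\[
d_k=\frac{\Gamma_k+\hat m\ind{k=0}}{gn},\qquad\text{so that}\qquad\sum_{k=0}^{T-1}d_k\le\frac mn\le1 .
\]
For $t_j=k+u$ with $0\le u<1$, set $\sigma_j=t_j+d_0+\dots+d_k$. This schedule pauses the arrival stream for time $d_k$ before the $k$th unit interval.

We check the capacity constraint in \eqref{eq:feas}. Job $j$ and the earlier jobs of its interval contribute exactly $Y_k^+(u)$. A job $l$ with $t_l<k$ contributes, either directly or through $z$, only if $t_l+S_l>k+u+d_k$. By \eqref{eq:slope}, the total is at most
\[
Y_k^+(u)+Y_k^-(u+d_k)+\hat m\ind{k=0}\le R_0-gnd_k+\Gamma_k+\hat m\ind{k=0}=R_0\le n .
\]
The schedule is feasible, and Lemma~\ref{lem:mono} proves the claim.

\paragraph{Step 5: Many jobs must wait.}
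The events in \eqref{eq:behind} and \eqref{eq:gamma} hold together with probability at least $4/5$. On their intersection, integrating \eqref{eq:D} gives
\[
\sum_{0<t_j<T}M_jS_j\min\{W_j,m/n\}\ge\int_1^TD(t)\,dt\ge\frac{g^2mT}{32}.
\]
The left side therefore has expectation at least $g^2mT/40$.

We now bound this expectation from above. Given the class of job $j$, its service time is independent of $W_j$, so we may replace $S_j$ by its class mean. Let $U$ be the amount of time in $[0,T]$ during which the auxiliary queue is nonempty.
\begin{itemize}
\item Arrivals are Poisson and bring work at rate $R_0$. Thus jobs that find a nonempty queue contribute at most $(m/n)R_0\,\E U\le m\,\E U$.
\item For jobs that find an empty queue, the intervals $[t_j,\tau_j)$ are disjoint, and the queue is nonempty on each. All but the last lie in $[0,T]$. These jobs have need at most $x$ and mean service time at most $\kappa$, so they contribute at most $\kappa x(\E U+1)$.
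\end{itemize}
For large $C_1$ we have $\kappa x\le g^2m/80$. Hence $g^2mT/40\le2m\,\E U+g^2m/80$, which gives $\E U\ge g^2T/160$. Here $\mathcal A'$ is independent of the auxiliary system and has probability at least $1/\kappa$. By \eqref{eq:aux}, $\int_0^Tq(t)\,dt\ge\E U/\kappa\ge cT$. \qed

\section{Conclusion and Future Work}
Under Assumption~\ref{ass}, the single quantity $\Lambda$ decides whether a sequence of FCFS systems has zero queueing. Jobs smaller than the slack enter $\Lambda$ through their variance. Larger jobs enter through their load, multiplied by their drain time. Several questions remain.
\begin{enumerate}
\item When some class has a need of the same order as $\delta$, the criterion still applies, but our upper and lower bounds may have different orders. The exact order of $P_Q$ in that case is not determined here.
\item The constants in Theorem~\ref{thm:bounds} are not optimized. It would be useful to find the leading constant when rare large jobs dominate.
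\item Our criterion does not cover classes whose time scales separate as $n$ grows. It also leaves out infinite-variance service times combined with jobs that need almost the whole system.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AD} J.~Anselmi and J.~Doncel. Balanced Splitting: A framework for achieving zero-wait in the multiserver-job model. arXiv:2409.18557.
\bibitem{BOAM} F.~Baccelli, D.~Olliaro, M.~Ajmone Marsan and A.~Marin. The multiserver-job stochastic recurrence equation for cloud computing performance evaluation. arXiv:2601.20653.
\bibitem{FN} D.~Kh.~Fuk and S.~V.~Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{Go} D.~A.~Goldberg. On the steady-state probability of delay and large negative deviations for the GI/GI/$n$ queue in the Halfin--Whitt regime. arXiv:1307.0241.
\bibitem{LG} D.~A.~Goldberg and Y.~Li. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.
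\bibitem{GA} I.~Grosof and H.~Ayhan. Multiserver-job response time under multilevel scaling. arXiv:2505.04754.
\bibitem{RESET} I.~Grosof, Y.~Hong, M.~Harchol-Balter and A.~Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. \emph{Performance Evaluation} 162, 2023.
\bibitem{HaW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Operations Research} 29, 1981.
\bibitem{HW} Y.~Hong and W.~Wang. Sharp waiting-time bounds for multiserver jobs. \emph{Stochastic Systems} 14(4):455--478, 2024.
\bibitem{JPPX} X.~Jin, G.~Pang, Q.~Pei and L.~Xu. Many-server queues with heavy-tailed batch arrivals and reneging. arXiv:2612.05182.
\bibitem{Lo} R.~M.~Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 1962.
\bibitem{WXH} W.~Wang, Q.~Xie and M.~Harchol-Balter. Zero queueing for multi-server jobs. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 5(1), 2021. arXiv:2011.10521.
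\end{thebibliography}

\end{document}
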